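# Order-Preserving Losses and Standardized Supervision: Short Proofs by Breaking Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Buffoni et al. (2011) that links the consistency of an order-preserving ranking loss to a standardization function for the evaluation metric. We prove the necessity of standardization with one perturbation and one inequality, without the original convexity and symmetry assumptions. These assumptions turn out to matter for sufficiency instead. If consistency refers to exact minimizers, we obtain the theorem as printed. If it refers to minimizing sequences, we prove the equivalence for all convex symmetric losses, and show that the unrestricted sufficiency claim is false. The same perturbation gives a direct three-item proof that the Expected Reciprocal Rank and the Average Precision have no standardization function.

## 1. Introduction

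A ranking system usually gives a score to each item and sorts the items by score. Ranking metrics are discontinuous in the scores, so the scoring function is trained with a surrogate loss. One then needs to know whether the surrogate is *consistent*, that is, whether minimizing it leads to optimal rankings.

Buffoni et al. (2011) study this question for *order-preserving* losses, a notion adapted from Zhang (2004). Such a loss takes one weight per item, and its minimizers order the items by expected weight. Their main result (their Th. 2) says that the loss is consistent exactly when the weights come from a *standardization function*, meaning that sorting by expected weight is always optimal. Their Th. 3 adds that the Expected Reciprocal Rank (ERR) and the Average Precision (AP) have no such function.

The difficulty in both results comes from ties between expected weights. The original necessity proof uses convexity and symmetry to look for a minimizer that reproduces all the ties. We break the ties instead, in any prescribed way, at an arbitrarily small cost in surrogate risk. This needs neither assumption. For the ERR and the AP, breaking ties in favor of one item replaces a three-part structural lemma. We also correct the sufficiency statement, whose original proof treats only exact minimizers.

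The closest later work is by Calauzènes et al. (2013), who give calibration results and regret bounds for order-preserving losses, including non-calibration with the ERR and the AP. Calauzènes et al. (2012) rule out all convex scoring losses for these two metrics. Calauzènes & Usunier (2020) show, under structural assumptions on the metric, that a consistent convex loss exists only if a consistent regression does. Duchi et al. (2013, Cor. 1) characterize consistency for the NDCG family. The theorem considered here concerns a given weight function and an arbitrary metric, and our proof uses none of these results.

Our tools have precedents. Breaking ties by perturbing the supervision appears in Lemma 4 of Buffoni et al. (2011). It also appears, for strongly convex differentiable losses, in the proof of Th. 3 of Khurana et al. (2025). Our necessity proof perturbs the *weights*, possibly to values that no supervision produces, and compares risks without following the minimizers. The comparison inequality and the descent argument in Section 4 are the usual ones for penalty and active-set methods (Nocedal & Wright, 2006). Averaging over a symmetry group is also standard.

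Sections 2 and 3 give the definitions. Section 4 proves the main theorem, Section 5 treats specific metrics, and Section 6 concludes.

## 2. Framework

**Notations** There are $n\ge2$ items and a finite supervision space $\mathcal Y$. A ranking is a permutation $\sigma\in\mathfrak S_n$, where $\sigma(i)$ is the rank of item $i$. It *sorts* $\mathbf s\in\mathbb R^n$ if $\sigma(i)<\sigma(j)$ implies $s_i\ge s_j$. We write $\mathbf e^i$ for the $i$-th unit vector, $t_+=\max(t,0)$, and $\inf\emptyset=+\infty$.

**Basic Definitions** Fix any ordering error $\mathtt R^r:\mathfrak S_n\times\mathcal Y\to\mathbb R_+$. The *scoring error* $\mathtt R^s(\mathbf s,\mathbf y)$ is the average of $\mathtt R^r(\sigma,\mathbf y)$ over the rankings that sort $\mathbf s$. Given a $\mathcal Y$-valued random variable $\mathbf Y$, a ranking or a score vector is *optimal* if it minimizes the corresponding expected error.

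Each ranking is the only one that sorts some vector, so the two minimal errors coincide. An average equals this minimum only if all its terms do. Hence

$$\mathbf s\text{ is optimal}\iff\text{every ranking that sorts }\mathbf s\text{ is optimal}.\tag{1}$$

**Surrogate Losses and Consistency** For a loss $\Psi:\mathbb R^n\times\mathcal Y\to\mathbb R$, write $F(\mathbf s)=\mathbb E[\Psi(\mathbf s,\mathbf Y)]$.

**Definition 1** *The loss $\Psi$ is* weakly consistent *if, for every $\mathbf Y$, every minimizer of $F$ is optimal. It is* consistent *if, for every $\mathbf Y$,*

$$\inf\{F(\mathbf s):\mathbf s\text{ is not optimal}\}>\inf F.\tag{2}$$

Buffoni et al. (2011) describe consistency in words by the first property, and define it formally by the second. We treat both. In the wider literature they correspond to indirect elicitation and calibration (Finocchiaro et al., 2022; Khurana et al., 2025).

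The original definition also presupposes that $\Psi$ is bounded below and continuous in $\mathbf s$. For the losses below, the lower bound is automatic, and so is continuity in the convex case. Our counterexamples satisfy both conditions.

## 3. Order-Preserving Losses

**Definition 2** *A function $\Phi:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is* order-preserving *if, for every bounded random vector $\mathbf A$ in $\mathbb R_+^n$:*

1. *the function $\mathbb E[\Phi(\cdot,\mathbf A)]$ has a minimizer;*
2. *every minimizer $\mathbf s$ satisfies $s_i>s_j$ whenever $\mathbb E[A_i]>\mathbb E[A_j]$.*

We call $\Phi$ *convex* if it is convex in its first argument. We call it *symmetric* if, for $\boldsymbol\alpha\in\mathbb R^n_+$, its value is unchanged when the same two coordinates of $\mathbf s$ and $\boldsymbol\alpha$ are swapped. Equivalently, $\Phi(g\mathbf s,g\boldsymbol\alpha)=\Phi(\mathbf s,\boldsymbol\alpha)$ for every permutation $g$ of the coordinates. The squared loss $\|\mathbf s-\boldsymbol\alpha\|^2$ has all three properties.

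Definition 2 applies to all bounded nonnegative weights, whether or not they arise from a supervision. The proof relies on this freedom.

## 4. Standardization and Consistency

**Definition 3** *A map $\mathbf r:\mathcal Y\to\mathbb R^n_+$ is a* standardization function *if $\mathbb E[\mathbf r(\mathbf Y)]$ is optimal for every $\mathbf Y$.*

**Theorem 1** *Take any scoring error, any order-preserving $\Phi$ and any $\mathbf r:\mathcal Y\to\mathbb R_+^n$. Set $\Psi(\mathbf s,\mathbf y)=\Phi(\mathbf s,\mathbf r(\mathbf y))$, and consider the statements:*

- **(C)** *$\Psi$ is consistent;*
- **(S)** *$\mathbf r$ is a standardization function;*
- **(W)** *$\Psi$ is weakly consistent.*

*Then* (C) ⇒ (S) ⇒ (W). *If $\Phi$ is convex and symmetric, all three are equivalent.*

*Proof* Fix $\mathbf Y$. Let $\mathbf m=\mathbb E[\mathbf r(\mathbf Y)]$, and let $\mathbf s^*$ be any minimizer of $F$.

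**(C) ⇒ (S).** Let $\sigma$ sort $\mathbf m$, and put $a_i=n-\sigma(i)$. For $\varepsilon>0$, let $\mathbf A$ be the mixture of $\mathbf r(\mathbf Y)$ and the constant $\mathbf a$ in proportions $1:\varepsilon$. Its mean is proportional to $\mathbf m+\varepsilon\mathbf a$, which strictly decreases along $\sigma$. By Definition 2, $F+\varepsilon\Phi(\cdot,\mathbf a)$ has a minimizer $\mathbf s^\varepsilon$, and $\sigma$ sorts it. Comparing it with $\mathbf s^*$ gives

$$F(\mathbf s^\varepsilon)-F(\mathbf s^*)\le\varepsilon\Big(\Phi(\mathbf s^*,\mathbf a)-\min_{\mathbf s}\Phi(\mathbf s,\mathbf a)\Big),\tag{3}$$

where the minimum exists by Definition 2. The right side tends to $0$ with $\varepsilon$, so by (2), $\mathbf s^\varepsilon$ is optimal for small $\varepsilon$. By (1), $\sigma$ is optimal. This holds for every $\sigma$ that sorts $\mathbf m$, so $\mathbf m$ is optimal.

**(S) ⇒ (W).** By Definition 2, every ranking that sorts $\mathbf s^*$ sorts $\mathbf m$. By (1), $\mathbf s^*$ is optimal.

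**(W) ⇒ (C), for convex symmetric $\Phi$.** For a partition $\pi$ of the items, let $V_\pi$ be the space of vectors that are constant on each block. Let $G$ be a uniformly random permutation within the blocks, independent of $\mathbf Y$. The function

$$\mathbf s\mapsto\mathbb E[F(G\mathbf s)]=\mathbb E\big[\Phi(\mathbf s,G^{-1}\mathbf r(\mathbf Y))\big]$$

has a minimizer $\mathbf x$ by Definition 2. It is convex and invariant under these permutations, so $\mathbf t^\pi=\mathbb E[G\mathbf x]\in V_\pi$ also minimizes it. It equals $F$ on $V_\pi$, so $\mathbf t^\pi$ minimizes $F$ on $V_\pi$. Fix one such $\mathbf t^\pi$ for each $\pi$.

Now let $\mathbf s$ be non-optimal, so that some non-optimal $\sigma$ sorts it. Let $\pi$ be the partition given by the ties of $\mathbf s$. Move straight towards $\mathbf t^\pi$. Existing ties persist, and $F$ does not increase, by convexity. If a new tie appears before arrival, restart from that point with the coarser partition. After at most $n-1$ restarts we arrive at some $\mathbf t^{\pi'}$. No two coordinates have crossed, so $\sigma$ sorts $\mathbf t^{\pi'}$, which is therefore non-optimal.

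The left side of (2) is thus the least value of $F$ on the finitely many non-optimal vectors $\mathbf t^\pi$. By (W), none of them minimizes $F$, which proves (2). □

**Relation to the original statement** Th. 2 of Buffoni et al. (2011) asserts that standardization is sufficient for consistency for every order-preserving $\Phi$, and necessary for convex symmetric $\Phi$.

- With weak consistency, Theorem 1 contains both assertions exactly as printed.
- With the formal definition (2), it gives necessity for *every* order-preserving loss, and sufficiency for the convex symmetric ones. These are the losses for which the equivalence was claimed. We do not prove unrestricted sufficiency in this sense, because it is false (Section 5.1).

**Relation to the original proof** The step (S) ⇒ (W) is the original sufficiency argument. The step (W) ⇒ (C) has no counterpart there, since the passage to (2) is taken for granted.

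The simplification is the step (C) ⇒ (S), which proves the whole necessity assertion under the formal definition. The original argument needs a minimizer with exactly the ties of $\mathbf m$, and infers its existence from the convexity and symmetry of the risk. That inference needs further work, because $m_i=m_j$ does not make $F$ invariant under swapping $s_i$ and $s_j$.[^1] With inequality (3), no such minimizer is needed.

[^1]: For $n=2$, take $\Phi=\|\mathbf s-\boldsymbol\alpha\|^2+\alpha_1^2(s_1-s_2)_+^2+\alpha_2^2(s_2-s_1)_+^2$, which is convex and symmetric. It is order-preserving, since at the minimizer $s_1-s_2$ is a positive multiple of $\mathbb E[A_1-A_2]$. If $A_1$ and $A_2$ have equal means and different variances, the risk is not invariant under the swap.

## 5. Special Cases

### 5.1. Discounted Cumulative Gain

Take $n=2$ and $\mathcal Y=\{0,1\}^2$. Let the ordering error be a constant minus the Discounted Cumulative Gain $\sum_i y_i/\log(1+\sigma(i))$. Every ranking that sorts $\mathbb E[\mathbf Y]$ maximizes the expected gain, so $\mathbf r(\mathbf y)=\mathbf y$ is a standardization function (Cossock & Zhang, 2008). This case already shows that neither assumption can be dropped from the last part of Theorem 1.

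**Proposition 2** *In this setting, $\Psi$ is inconsistent for some symmetric order-preserving $\Phi$, and also for some convex order-preserving $\Phi$. Both can be taken continuous and nonnegative.*

*Proof* For the symmetric loss, put $T(t)=|\max(t,-1)|$ and $h(t)=(-t)_+e^{t}$, and let

$$\Phi(\mathbf s,\boldsymbol\alpha)=\sum_{i=1}^2\Big[(T(s_i)-\alpha_i)^2+h(s_i)\Big].$$

Up to an additive constant, $\mathbb E[\Phi(\mathbf s,\mathbf A)]$ equals $\Phi(\mathbf s,\mathbb E[\mathbf A])$, which vanishes exactly at $\mathbf s=\mathbb E[\mathbf A]$. So $\Phi$ is order-preserving. For the constant $\mathbf Y=(1,0)$ and $k\ge1$, the non-optimal vector $(-k,0)$ has risk $ke^{-k}$. This tends to $0$, so (2) fails.

For the convex loss, put $u=s_1-s_2$, $v=s_1+s_2$ and $d=(e^{-v}-u)_+$, and let

$$\Phi(\mathbf s,\boldsymbol\alpha)=(\alpha_1-\alpha_2)_+\,d^2+(\alpha_2-\alpha_1)_+\big[(u+1)^2+(v+1)^2\big].$$

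Let $p$ and $q$ be the expectations of the two coefficients, so that $p-q=\mathbb E[A_1-A_2]$. The case $p=q=0$ is trivial. If $p>q=0$, the minimizers are the points with $u\ge e^{-v}$, so they have $u>0$.

If $q>0$, the risk is coercive and differentiable. Its minimizer satisfies $q(u+1)=pd$ and $q(v+1)=pde^{-v}$. Hence $u+1=(v+1)e^v$, so $u$ and $v$ have the same sign. If $u\le0$, then $d\ge1$ and $p\le q$. If $u\ge0$, then $d\le1$ and $p\ge q$. So $\Phi$ is order-preserving. For $\mathbf Y=(1,0)$, the non-optimal vector $(k,k)$ has risk $e^{-4k}\to0$, and (2) fails again. □

### 5.2. Expected Reciprocal Rank and Average Precision

We need the ERR (Chapelle et al., 2009) and the AP only for binary supervision with one or two relevant items. Let $\theta=2^{-gMax}\in(0,1)$, where $gMax$ is the largest relevance grade. The values are:

| Ranks of the relevant items | ERR | AP |
|---|---|---|
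| $k$ | $\theta/k$ | $1/k$ |
| $k<l$ | $\theta/k+\theta(1-\theta)/l$ | $1/(2k)+1/l$ |

The ordering errors are $1-\mathtt{ERR}$ and $1-\mathtt{AP}$. The next result contains Th. 3 of Buffoni et al. (2011), whose proof uses four items.

**Theorem 3** *Let $n\ge3$, and let $\mathcal Y$ contain $\mathbf e^1,\mathbf e^2,\mathbf e^3$ and $\mathbf e^2+\mathbf e^3$. Then neither the ERR nor the AP has a standardization function.*

*Proof* Let $\mathbf Y=\mathbf e^1$ with probability $p$, and $\mathbf Y=\mathbf e^2+\mathbf e^3$ otherwise. Take $p=1/2$ for the ERR and $p=5/13$ for the AP. Moving items $4,\dots,n$ to the bottom cannot decrease either metric. So the optimum is reached with items $1,2,3$ on top, where the expected metric depends only on the rank of item 1:

| | $\sigma(1)=1$ | $\sigma(1)=2$ | $\sigma(1)=3$ |
|---|---|---|---|
| $(12/\theta)\,\mathbb E[\mathtt{ERR}]$ | $11-2\theta$ | $11-2\theta$ | $11-3\theta$ |
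| $78\,\mathbb E[\mathtt{AP}]$ | $58$ | $55$ | $58$ |

For both metrics, each $i\in\{1,2,3\}$ comes first in some optimal ranking. That ranking is also optimal for the supervision $\mathbf e^i$. Mix $\mathbf Y$ and $\mathbf e^i$ in proportions $1:\varepsilon$. Since one ranking is optimal for both components, every optimal ranking of the mixture is optimal for both, and so puts $i$ first.

Suppose $\mathbf r$ is a standardization function, and let $\mathbf m=\mathbb E[\mathbf r(\mathbf Y)]$. By (1), coordinate $i$ of $\mathbf m+\varepsilon\mathbf r(\mathbf e^i)$ is then the largest. Letting $\varepsilon\to0$ gives $m_1=m_2=m_3=\max_j m_j$. Every order of the first three items therefore begins a ranking that sorts $\mathbf m$, and all these rankings are optimal by (1). But neither row of the table is constant, a contradiction. □

Three items is the exact threshold. For $n=2$, every scoring error has a standardization function: let $r_i(\mathbf y)$ be the error of the ranking that puts $i$ last. For $n\ge3$, Theorems 1 and 3 show that no order-preserving loss, convex or not, is consistent with the ERR or the AP for any choice of weights.

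## 6. Conclusion

Adding a small amount of strictly ordered weight selects any desired ranking among those that sort the expected weights, at almost no cost in risk. Consistency then forces each of these rankings to be optimal, which is the standardization property. Convexity and symmetry serve only to pass from exact minimizers to minimizing sequences, and neither can be omitted from that step.
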